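# On the exceptional set of the Dini test in constrained set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F:\mathbb R^n\rightsquigarrow\mathbb R^m$ be locally $C$-Lipschitz and $G:\mathbb R^n\rightsquigarrow\mathbb R^p$ locally Lipschitz, where $p\ge2$, the cones $C$ and $K$ are closed and convex, and $C\neq\{0\}$ is pointed. For the problem $\min_C F(x)$, $G(x)\cap(-K)\ne\emptyset$, the first-order Dini test certifies an isolated minimizer under an inner calmness hypothesis. We drop this hypothesis, impose the test at every point of $G(x)\cap(-K)$, and measure the set $E$ where it accepts a false solution. The set $E$ is null for the Hausdorff measure of dimension $m-1+(p-1)/r$. Here $r=1$ in general, and $r>1$ if the values of $G$ are locally uniformly smooth of order $r$. Suppose further that $n\ge m$, both cones have interior points, and the boundary of $K$ has a smooth piece. Then $E$ can be all of $\mathbb R^n$ exactly when $n<m-1+(p-1)/r$. For convex values the largest dimension of $E$ is $\min\{n,\,m-1+(p-1)/r\}$ if $K$ is polyhedral or $r\le2$. It drops to $m-1+1/r$ for the Lorentz cone when $r>2$.

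*Key words:* Set-valued optimization, Dini derivatives, Isolated minimizers, Hausdorff measure, Sard theorem.

*Math. Subject Classification:* 49J53, 90C29, 90C46, 28A78.

## 1 Introduction

This paper concerns sufficient optimality conditions for the set-valued problem (svp)
$$\min{}_C F(x),\qquad G(x)\cap(-K)\ne\emptyset. \tag{1}$$
Its data are closed convex cones $C\subset\mathbb R^m$, $K\subset\mathbb R^p$ and set-valued functions (svf) $F:\mathbb R^n\rightsquigarrow\mathbb R^m$, $G:\mathbb R^n\rightsquigarrow\mathbb R^p$ with non-empty values. Extending the unconstrained result of [3], Ginchev and Rocca [8, Theorem 2] obtained a test for isolated minimizers of (1) in terms of the Dini derivative at a point $(x^0,y^0,z^0)$. Besides Lipschitz data and proper efficiency of $y^0$, it needs a condition $\mathbb G(x^0,z^0)$: for feasible $x$, the set $G(x)\cap(-K)$ must come within $O(\|x-x^0\|)$ of $z^0$. This property is now called inner calmness, and Benko [2] has developed it and its relaxations as assumptions for the calculus of tangent cones.

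Example 1 of [8] shows that without this condition the test may fail at one point. In that example, another choice of $z^0$ exposes the error. We therefore ask: *if the test is passed for every $z^0\in G(x^0)\cap(-K)$, at how many points $x^0$ can it still be wrong?*

Section 3 gives upper bounds under the assumptions stated at the start of Section 2. The exceptional set is null in dimension $m+p-2$, and in dimension $m-1+(p-1)/r$ if the values of $G$ are smooth of order $r$. Section 4 shows that these bounds are sharp when $n\ge m$, both cones have interior points and $\partial K$ has a smooth piece. It also finds the largest dimension for convex values when $K$ is polyhedral or the Lorentz cone. For instance, let $n=m=1$ and $K=\mathbb R^p_+$. For $p=2$ the test is correct almost everywhere. For $p=3$ it can be wrong everywhere, even if every $G(x)$ is a convex body with $C^1$ boundary.

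The exponent has the form of the one in the Morse–Sard theorem of Federer [7, 3.4.3], Bates [1] and Moreira [11]. Those theorems do not apply directly, since our data are only Lipschitz in $x$ and the upper bounds allow any $K$. Ioffe's set-valued Sard theorem [10] assumes tameness. Daniilidis and Quincampoix [4] prove almost everywhere differentiability for special classes of convex-valued Lipschitz svf, and their Example 5.1 has a support point moving at a square-root rate. Pauwels [12, Theorem 5] constructs a marginal function for which a Clarke stationarity condition is spurious on a whole interval. These works do not estimate the set studied here. Our examples draw on Whitney's example [13] and on its connection with snowflake embeddings, for which see Hajłasz [9].

## 2 Preliminaries

Norms are Euclidean, $d(x,A)$ is the distance from $x$ to $A$, and $\mathcal H^Q$ is the $Q$-dimensional Hausdorff outer measure. The letter $c$ denotes positive constants that may change from line to line.

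Throughout, $p\ge2$, the cone $C\ne\{0\}$ is pointed, and $G$ is locally Lipschitz in the Hausdorff distance. The svf $F$ is locally $C$-Lipschitz, that is, $x\rightsquigarrow F(x)+C$ is locally Lipschitz.

We use the notions of [8] in the following equivalent forms. A point $y^0\in F(x^0)$ belongs to $p\text{-Min}_CF(x^0)$ if $\|y-y^0\|\le c\,d(y-y^0,-C)$ for all $y\in F(x^0)$. Let $x^0$ be feasible. The pair $(x^0,y^0)$ is an *i-minimizer* if $y^0\in p\text{-Min}_CF(x^0)$ and $\|x-x^0\|\le c\,d(y^0,F(x)+C)$ for all feasible $x$ near $x^0$. It is a *w-minimizer* if $F(x)\cap(y^0-\operatorname{int}C)=\emptyset$ for all such $x$. Every i-minimizer is a w-minimizer.

For $z^0\in-K$, the tangent cone to $-K$ at $z^0$ is written $-K[-z^0]$. The Dini derivative $\Phi'(x^0,w^0;u)$ consists of all limits of $(w^i-w^0)/t_i$ with $t_i\to0^+$ and $w^i\in\Phi(x^0+t_iu)$. The test of [8] is
$$\forall\,u\ne0:\quad (F\times G)'(x^0,(y^0,z^0);u)\cap\bigl(-(C\times K[-z^0])\bigr)=\emptyset. \tag{2}$$

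We call $(x^0,y^0)$ a *Dini pair* if $x^0$ is feasible, $y^0\in p\text{-Min}_CF(x^0)$, and (2) holds for every $z^0\in G(x^0)\cap(-K)$. The *exceptional set* of svp (1) is
$$E=\{x^0\mid \text{some Dini pair }(x^0,y^0)\text{ is not an i-minimizer}\}.$$

Let $r>1$ and let $l$ be the largest integer smaller than $r$. A locally Lipschitz real function $h(x,z)$ is *of class $r$* if each $h(x,\cdot)$ is $C^l$ and, uniformly on compact sets of $(x,z)$, the $z$-derivatives of order at most $l$ are bounded and those of order $l$ are $(r-l)$-Hölder in $z$. Thus class 2 means $C^{1,1}$ in $z$. The svf $G$ is *$r$-smooth* if
$$G(x)=\{z\mid h(x,z)\le0\},\qquad \nabla_zh\ne0\ \text{ wherever } h=0, \tag{3}$$
with $h$ of class $r$. Every locally Lipschitz $G$ is called *1-smooth*.

The first lemma is a quantitative form of the argument in [8, Theorem 2].

**Lemma 1** *Let $y^0\in p\text{-Min}_CF(x^0)$ and $z^0\in G(x^0)\cap(-K)$ satisfy (2). For each $M>0$ there is a positive integer $N$ such that*
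$$\|x-x^0\|\le N\bigl(d(y^0,F(x)+C)+d(z,G(x))\bigr)$$
*whenever $\|x-x^0\|\le1/N$, $z\in-K$ and $\|z-z^0\|\le M\|x-x^0\|$.*

**Proof.** Otherwise there are $x^i=x^0+t_iu^i$, with $t_i\to0^+$ and $\|u^i\|=1$, and $z^i\in-K$, with $\|z^i-z^0\|\le Mt_i$, for which both distances are $o(t_i)$. Along a subsequence, $u^i\to u$ and $(z^i-z^0)/t_i\to\bar z\in-K[-z^0]$. The Lipschitz assumptions give $d(z^i,G(x^0+t_iu))=o(t_i)$ and points $y^i\in F(x^0+t_iu)$ with $d(y^i-y^0,-C)=o(t_i)$.

Write $y^i=\hat y^i+w^i+O(t_i)$ with $\hat y^i\in F(x^0)$ and $w^i\in C$. Then
$$d(\hat y^i-y^0,-C)\le d(\hat y^i+w^i-y^0,-C)=O(t_i),$$
so $\hat y^i-y^0=O(t_i)$. Hence $d(w^i,-C)=O(t_i)$, and $w^i=O(t_i)$ because $C$ is pointed. A subsequence of $(y^i-y^0)/t_i$ therefore converges to some $\bar y\in-C$. The pair $(\bar y,\bar z)$ violates (2). □

**Lemma 2** *Let $h$ be of class $r>1$ and let (3) hold. Each zero of $h$ has a neighbourhood $U\times V$, a product of open balls, on which*
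$$\|\nabla_zh(x',z)-\nabla_zh(x,z)\|\le c\|x-x'\|^{1-1/r}, \tag{4}$$
$$d(z,G(x))\le c\max\{h(x,z),0\}. \tag{5}$$
*If all the sets $G(x)$ lie in one ball, the local Lipschitz property of $G$ follows from (3).*

**Proof.** Estimate (4) is the Landau–Kolmogorov interpolation inequality. Put $t=\|x-x'\|$ and $\varphi=h(x',\cdot)-h(x,\cdot)$. On the ball of radius $t^{1/r}$ about $z$, both $\varphi$ and its Taylor remainder of order $l$ are bounded by $ct$. So is the Taylor polynomial. Rescaling, and using the equivalence of norms on polynomials of degree at most $l$, we get $\|\nabla\varphi(z)\|\le ct^{1-1/r}$.

In particular $\nabla_zh$ is continuous. Near the given zero, $h(x,\cdot)$ thus decreases at a uniform rate in a fixed direction. This gives (5).

For the last claim, fix $x^0$ and cover the compact zero set of $h(x^0,\cdot)$ by finitely many of the balls $V$. Let $x,x'$ be close to $x^0$ and $z\in G(x)\setminus G(x')$. Then $|h(x^0,z)|$ is small, so $z$ lies in one of these balls. By (5),
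$$d(z,G(x'))\le c\,(h(x',z)-h(x,z))\le c\|x-x'\|.\qquad\square$$

The next lemma uses a density argument familiar from sharp forms of Sard's theorem, compare [1, 11].

**Lemma 3** *Let $r>1$, $q\ge1$, $A\subset\mathbb R^{m-1}\times\mathbb R^q$, and let $\psi:A\to\mathbb R^n$ satisfy*
$$\|\psi(a,s)-\psi(a',s')\|\le c(\|a-a'\|+\|s-s'\|^r).$$
*Then $\mathcal H^Q(\psi(A))=0$ for $Q=m-1+q/r$.*

**Proof.** We may assume $A$ bounded and, extending $\psi$ by continuity, compact. Take a grid of closed boxes with sides $\delta$ in the $a$-directions and $\delta^{1/r}$ in the $s$-directions. Each has volume $\delta^Q$. If $A_\delta$ is the union of the boxes meeting $A$, the Lebesgue measure $|A_\delta\setminus A|$ tends to $0$ with $\delta$.

Fix an integer $J\ge2$. Divide each box into congruent closed cells, using $\lceil J^r\rceil$ parts in each $a$-direction and $J$ parts in each $s$-direction. Call a box *full* if all its cells meet $A$.

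A box of $A_\delta$ that is not full has a fixed fraction of its volume in $A_\delta\setminus A$. Hence there are $o(\delta^{-Q})$ such boxes. Their images have diameter at most $c\delta$, so they contribute $o(1)$ to the covering sum.

Let $(a,s)$ and $(a',s')$ be points of $A$ in a full box. Join a cell containing $(a,s)$ to one containing $(a,s')$ by a chain of at most $qJ$ touching cells, and choose a point of $A$ in each. Every step changes $\psi$ by at most $c\delta J^{-r}$. With $\varepsilon=J^{1-r}$ we obtain
$$\|\psi(a,s)-\psi(a',s')\|\le c(\|a-a'\|+\varepsilon\delta),$$
where $c$ does not depend on $J$. The image of a full box is therefore covered by $c\varepsilon^{-(m-1)}$ sets of diameter $c\varepsilon\delta$. These contribute at most $c\varepsilon^{q/r}\delta^Q$.

Letting $\delta\to0$ gives $\mathcal H^Q(\psi(A))\le c\varepsilon^{q/r}|A|$. Now let $J\to\infty$. □

## 3 Upper bounds for the exceptional set

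We first parametrize $E$. If $x\in E$, then
$$G(x)\cap\operatorname{int}(-K)=\emptyset. \tag{6}$$
Indeed, a point of this intersection is within $c\|x'-x\|$ of $G(x')\cap(-K)$ for $x'$ near $x$. Lemma 1 would then make every Dini pair $(x,y)$ an i-minimizer.

In particular, we may assume $K\neq\mathbb R^p$. The boundary of $-K$ is then a Lipschitz graph over a hyperplane, or is contained in a hyperplane. In both cases there is a linear map $\sigma:\mathbb R^p\to\mathbb R^{p-1}$ with $\|z-z'\|\le c\|\sigma z-\sigma z'\|$ on this boundary. Fix $e\in C\setminus\{0\}$, and let $\pi$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{m-1}$.

For each $x\in E$ choose a Dini pair $(x,y)$ and a point $z\in G(x)\cap(-K)$. Put $a=\pi y$ and $s=\sigma z$. Primes mark the same objects for a second point $x'\in E$, and $t=\|x-x'\|$.

For each $M>0$, the set $E$ is a countable union of pieces, on each of which, for some $N$,
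$$t\le N\|a-a'\|+\|z-z'\|/M, \tag{7}$$
$$t\le N\bigl(\|a-a'\|+d(z,G(x'))+d(z',G(x))\bigr). \tag{8}$$
To see this, group the points by the integer $N$ of Lemma 1 and split each group into sets of diameter at most $1/N$. By symmetry assume $\langle e,y'\rangle\le\langle e,y\rangle$. Then $d(y,F(x')+C)\le\|a-a'\|$. Lemma 1 at $(x,y,z)$, applied to $x'$ and $z$, gives (8). Applied to $x'$ and $z'$, it gives (7) when $\|z-z'\|\le Mt$. In the remaining case (7) is trivial.

**Theorem 1 (Lipschitz constraints)** *Under the standing assumptions, $\mathcal H^{m+p-2}(E)=0$.*

**Proof.** We may assume $n\ge m+p-2$. Fix a piece $E_0$ for $M=1$. By (7), $x=\psi(a,s)$ on $E_0$, where $\psi$ is Lipschitz on the set $A\subset\mathbb R^{m-1}\times\mathbb R^{p-1}$ of the corresponding pairs. Extend $\psi$ to a Lipschitz map on the whole space.

Let $\varepsilon>0$. By (7) with large $M$, the set $A$ is covered by countably many closed sets $A_i$ on which
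$$\|\psi(a,s)-\psi(a',s')\|\le N_i\|a-a'\|+\varepsilon\|s-s'\|.$$
Almost every point $(a,s)$ of $A_i$ is a density point at which $\psi$ is differentiable. For any $w$, the set $A_i$ then contains points $(a,s+\lambda w)+o(\lambda)$ as $\lambda\to0^+$. Hence $\|\partial_s\psi(a,s)\|\le\varepsilon$.

Letting $\varepsilon\to0$ along a sequence, we get $\partial_s\psi=0$ on $A$ outside a Lebesgue null set. There the rank of $D\psi$ is at most $m-1<m+p-2$. The area formula [7, 3.2.3] gives $\mathcal H^{m+p-2}(E_0)=0$. □

**Theorem 2 (Smooth values)** *If in addition $G$ is $r$-smooth with $r>1$, then $\mathcal H^{m-1+(p-1)/r}(E)=0$.*

**Proof.** For $x\in E$ we have $h(x,\cdot)\ge0$ on $-K$. Otherwise some point of $-K$ belongs to $G(x')$ for all $x'$ near $x$, and Lemma 1 contradicts $x\in E$. In particular $h(x,z)=0$.

Refine the pieces so that on each of them all pairs $(x,z)$ lie in one set $U\times V$ of Lemma 2. For two points of a piece put $\varphi=h(x',\cdot)-h(x,\cdot)$. By (4),
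$$h(x',z)+h(x,z')=\varphi(z)-\varphi(z')\le c\,t^{1-1/r}\|z-z'\|.$$
Both terms on the left are non-negative, so (5) yields
$$d(z,G(x'))+d(z',G(x))\le c\,t^{1-1/r}\|z-z'\|. \tag{9}$$
Together with (8) this gives
$$t\le c\|a-a'\|+c\,t^{1-1/r}\|z-z'\|. \tag{10}$$
One of the two summands is at least $t/2$. Hence $t\le c(\|a-a'\|+\|s-s'\|^r)$, and Lemma 3 applies to each piece. □

**Remark 1** *Suppose in Theorem 2 that $G$ is locally bounded and that $\nabla_zh$ is Lipschitz in $x$ on compact sets. The latter holds if the $h(x,\cdot)$ are polynomials of bounded degree. Then $E=\emptyset$, by an argument of Danskin's type [5]. Indeed, for $x^0\in E$ there are a Dini pair $(x^0,y^0)$ and feasible $x^i\to x^0$ with $t_i=\|x^i-x^0\|>0$ and $d(y^0,F(x^i)+C)=o(t_i)$. Take $z^i\in G(x^i)\cap(-K)$ with $z^i\to z^0$ along a subsequence. As above, $h(x^i,z^0)\le ct_i\|z^i-z^0\|=o(t_i)$. By (5), this contradicts Lemma 1.*

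When the values are convex, curvature of $K$ can improve the bound. The *Lorentz cone* is $\{(w,\lambda)\in\mathbb R^{p-1}\times\mathbb R\mid\|w\|\le\lambda\}$, $p\ge3$.

**Theorem 3 (Convex values, Lorentz cone)** *If $K$ is the Lorentz cone and $G$ is convex-valued and $r$-smooth with $r>2$, then $\mathcal H^{m-1+1/r}(E)=0$.*

**Proof.** By (6) we can write $z=-\lambda(\theta,1)$ with $\lambda\ge0$ and $\|\theta\|=1$. Refine the pieces of the previous proof so that on each of them one of the following cases holds.

$1^0$. $\lambda=0$ throughout. Then (10) gives $t\le c\|a-a'\|$, and the piece has dimension at most $m-1$.

$2^0$. $\lambda$ stays in a compact subset of $(0,\infty)$. By (6), a hyperplane separates $G(x)$ from $-K$. It must be the unique supporting hyperplane of $-K$ at $z$. Thus $\langle\nu,\cdot\rangle\ge0$ on $G(x)$, where $\nu=(-\theta,1)/\sqrt2$, and
$$d(z',G(x))\ge-\langle\nu,z'\rangle=\frac{\lambda'}{2\sqrt2}\|\theta-\theta'\|^2.$$
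We have $\|z-z'\|\le c(\|\theta-\theta'\|+|\lambda-\lambda'|)$. If $\|\theta-\theta'\|>|\lambda-\lambda'|$, then (9) gives $\|\theta-\theta'\|\le ct^{1-1/r}$. So in any case $\|z-z'\|\le c(t^{1-1/r}+|\lambda-\lambda'|)$, and (10) becomes
$$t\le c\|a-a'\|+c\,t^{2-2/r}+c\,t^{1-1/r}|\lambda-\lambda'|.$$
Since $2-2/r>1$, the middle term is at most $t/2$ on sufficiently small subpieces. There $t\le c(\|a-a'\|+|\lambda-\lambda'|^r)$. Apply Lemma 3 with $q=1$. □

## 4 Sharpness of the bounds

In this section $n\ge m$ and $\operatorname{int}C\ne\emptyset$. Put $k=n-m+1$ and write $x=(a,\xi)\in\mathbb R^{m-1}\times\mathbb R^k$. Since $C$ is pointed, there is an injective linear map $T:\mathbb R^{m-1}\to\mathbb R^m$ whose range meets $C$ only at $0$. All examples have the linear objective
$$F(a,\xi)=Ta+\xi_1e,\qquad e\in\operatorname{int}C. \tag{11}$$

We say that $K$ *has a smooth patch* if $\operatorname{int}K\ne\emptyset$ and some non-empty relatively open part of $\partial K$ is a $C^\infty$ hypersurface. The orthant, the Lorentz cone and the positive semidefinite cone have this property.

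Let $W\subset\mathbb R^q$ be the closed coordinate cube of diameter 1 centred at $0$, and let $\mathbf e=(1,0,\dots,0)\in\mathbb R^{p-q}$. A *chart* $(q,\kappa)$ consists of affine coordinates $z=(s,\tau)\in\mathbb R^q\times\mathbb R^{p-q}$ and a function $\kappa\in C^\infty(\mathbb R^q)$ such that
$$-K\subset\{\tau_1\le\kappa(s)\},\qquad (s,\kappa(s)\mathbf e)\in-K\ \text{ for } s\in W.$$
All properties claimed below are invariant under affine changes of $z$.

A facet of a polyhedral cone with interior points gives a chart $(p-1,0)$. A boundary ray of the Lorentz cone gives a chart $(1,0)$.

A smooth patch gives a chart $(p-1,\kappa)$ with $\|D^2\kappa\|\le1/32$. To construct it, direct the $\tau$-axis along an interior vector of $K$. Then $-K$ is the hypograph of a finite concave function $f$, and we may assume $f$ smooth near $0$. Put $\kappa=\chi f+(1-\chi)\ell$, where $\ell\ge f$ is affine and $\chi$ is a smooth cutoff with small support, equal to 1 near $0$. Finally dilate the coordinate $s$.

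**Lemma 4** *Let $(q,\kappa)$ be a chart and $r\ge1$. Let $g:\mathbb R^k\times\mathbb R^q\to[0,\infty)$ satisfy:*

*(a) locally in $\xi$, the function $g$ is of some class $r'>1$ with $r'\ge r$;*

*(b) $g<1$ on $\mathbb R^k\times W$, $g\to\infty$ as $\|s\|\to\infty$ uniformly in $\xi$, and $\nabla_sg\ne0$ wherever $g=1$;*

*(c) every zero $(\xi^0,s^0)$ of $g$ has $s^0\in W$, and near it $\|\xi-\xi^0\|\le c\,(g(\xi,s)+\|s-s^0\|^{r'})$ for some $r'>1$.*

*Then the svf*
$$G(a,\xi)=\{(s,\tau)\mid g(\xi,s)+\|\tau-(1+\kappa(s))\mathbf e\|^2\le1\} \tag{12}$$
*is locally Lipschitz and $r$-smooth, has non-empty compact values, and satisfies*
$$G(a,\xi)\cap(-K)=\{(s,\kappa(s)\mathbf e)\mid g(\xi,s)=0\}.$$
*With $F$ from (11), $(x,F(x))$ is a Dini pair for every feasible $x$. The values of $G$ are convex if $\kappa=0$ and $g$ is convex in $s$. They are also convex if $q=p-1$ and both functions $g\pm2\kappa$ are convex in $s$.*

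**Proof.** Let $h$ be the left side of the inequality in (12) minus 1. At a zero of $h$ with $\nabla_\tau h=0$ we have $g=1$ and $\nabla_sh=\nabla_sg\ne0$. So (a), (b) and Lemma 2 give the stated regularity.

On $G(a,\xi)$ we have
$$0\le g(\xi,s)\le2(\tau_1-\kappa(s)). \tag{13}$$
At a point that also lies in $-K$, this forces $g=0$ and $\tau_1=\kappa(s)$, and then $\tau=\kappa(s)\mathbf e$ by (12). The reverse inclusion follows from (c).

Let $x^0=(a^0,\xi^0)$ and $z^0=(s^0,\kappa(s^0)\mathbf e)\in G(x^0)\cap(-K)$. Suppose $(\bar y,\bar z)$ belongs to the intersection in (2) for $u=(b,v)$. Take $t_i\to0^+$ and $(s^i,\tau^i)=z^0+t_i\bar z+o(t_i)$ in $G(x^0+t_iu)$. Since $\bar z=(\bar s,\bar\tau)$ is tangent to $-K$, we have $\bar\tau_1\le\langle\nabla\kappa(s^0),\bar s\rangle$. Then (13) gives $g(\xi^0+t_iv,s^i)=o(t_i)$, and (c) gives $v=0$. Now $\bar y=Tb\in-C$ forces $b=0$. This proves (2).

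In the first convex case, $h$ is convex in $z$. In the second, $g$ is convex in $s$, and $G(x)$ is the region between the graphs of $1+\kappa\pm\sqrt{1-g}$ over $\{g\le1\}$. The function $\Psi(\lambda)=\sqrt{1-\lambda}+\lambda/2$ is concave and non-increasing on $[0,1]$. Hence
$$\sqrt{1-g}\pm\kappa=\Psi(g)-\tfrac12(g\mp2\kappa)$$
is concave in $s$, and $G(x)$ is convex. □

Condition (a) will be checked by the following criterion.

**Lemma 5** *Let $r>1$, and let $\Delta(\xi,s)\ge0$ be continuous and 1-Lipschitz in $s$. Suppose that $g=0$ on $\{\Delta=0\}$, and that on $\{\Delta>0\}$ the function $g$ is $C^\infty$ with*
$$\|\nabla_\xi g\|\le c,\qquad|\partial_s^\beta g|\le c\,\Delta^{r-|\beta|}\quad(0\le|\beta|\le l+1).$$
*Then $g$ is of class $r$.*

**Proof.** The derivatives of order at most $l$, extended by zero, are continuous. Those of order less than $l$ are $o(\Delta)$, so their $s$-gradients vanish on $\{\Delta=0\}$. Thus $g(\xi,\cdot)\in C^l$.

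If $\Delta(\xi,s)\ge2\|s-s'\|$, the Hölder estimate follows by integrating the bound of order $l+1$ along the segment. Otherwise it follows from the bound of order $l$ at the two points. Finally, $g$ is continuous, vanishes on a closed set and has bounded $\xi$-gradient off that set. So it is Lipschitz in $\xi$. □

The function $\|s-\gamma(\xi)\|^r$ need not be Lipschitz in $\xi$ when $\gamma$ is only Hölder. The next lemma repairs this while keeping both the convexity and the minimizer.

**Lemma 6** *Let $r>1$, let $\gamma:\mathbb R^k\to\mathbb R^q$ be $(1/r)$-Hölder, and put $\Delta=\|s-\gamma(\xi)\|$. There is a function $g_{r,\gamma}$ of class $r$ such that $\frac12\Delta^r\le g_{r,\gamma}\le2\Delta^r$ and $g_{r,\gamma}-\frac12\Delta^r$ is convex in $s$.*

**Proof.** Take $\chi\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\chi(2^j\lambda)=1$ for $\lambda>0$, and put $\phi(s)=\|s\|^r\chi(\|s\|)$. Let $0<\delta\le1/4$. Mollifying $\gamma$ at a scale proportional to $(\delta2^{-j})^r$ gives smooth maps $\gamma_j$ with
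$$\|\gamma_j-\gamma\|\le\delta2^{-j},\qquad\|D\gamma_j\|\le c_\delta2^{j(r-1)}.$$
Define
$$g(\xi,s)=\sum_{j\in\mathbb Z}2^{-jr}\phi\bigl(2^j(s-\gamma_j(\xi))\bigr).$$
With $\gamma$ in place of every $\gamma_j$, the sum equals $\Delta^r$. In both sums only indices with $1/4\le2^j\Delta\le9/4$ contribute, and there are at most four of them. Hence, on $\{\Delta>0\}$,
$$\|\nabla_\xi g\|\le c_\delta,\qquad|\partial_s^\beta(g-\Delta^r)|\le c\,\delta\,\Delta^{r-|\beta|}\quad(|\beta|\le l+1),$$
with $c$ independent of $\delta$. By Lemma 5, $g$ is of class $r$.

The $s$-Hessian of $\Delta^r$ is at least $r\min\{1,r-1\}\Delta^{r-2}I$. For small $\delta$ we thus obtain the two-sided bound, and $g-\frac12\Delta^r$ has positive definite Hessian for $s\ne\gamma(\xi)$. Being $C^1$ in $s$, it is convex. □

A $(1/r)$-Hölder map $\gamma:\mathbb R^k\to W$ is bounded, so it is Hölder with every smaller exponent. For such a map put
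$$g[r,\gamma]=\tfrac1{16}\bigl(g_{r,\gamma}+g_{\max\{r,2\},\gamma}\bigr). \tag{14}$$
This function is of class $r$, is convex in $s$, and vanishes exactly on the graph of $\gamma$. It is at least $\frac1{32}\|s-\gamma(\xi)\|^r$ everywhere, and at most $1/4$ on $\mathbb R^k\times W$. Hence it satisfies (b), because the gradient of a convex function vanishes only at minimizers. If $r\le2$, then $g[r,\gamma]-\frac1{32}\|s\|^2$ is convex in $s$. In that case so is $g[r,\gamma]\pm2\kappa$ whenever $\|D^2\kappa\|\le1/32$.

We use one result on embeddings, only for the last claim of Theorem 4.

**Lemma 7 ([6])** *For each $k\ge1$ and each $r>1$ sufficiently close to 1, there is a map $\Phi:\mathbb R^k\to\mathbb R^{k+1}$ such that*
$$c^{-1}\|\xi-\xi'\|\le\|\Phi(\xi)-\Phi(\xi')\|^r\le c\|\xi-\xi'\|\qquad\text{for }\|\xi-\xi'\|\le1.$$

**Theorem 4 (Failure at every point)** *Let $n\ge m$, $\operatorname{int}C\ne\emptyset$ and $r\ge1$, and let $K$ have a smooth patch. The following are equivalent:*

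*(i) $n<m-1+(p-1)/r$;*

*(ii) for some svp (1) with $r$-smooth $G$, the set $E$ is not Lebesgue null;*

*(iii) for some svp (1) with linear $F$ and compact-valued $r$-smooth $G$, every pair $(x,F(x))$, $x\in\mathbb R^n$, is a Dini pair and none is a w-minimizer.*

*For $r=1$, condition (i) reads $n\le m+p-3$. In this case $G$ in (iii) can be chosen convex-valued and $r'$-smooth for some $r'>1$, with every $G(x)\cap(-K)$ a single point.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Theorems 1 and 2. Assume (i), that is, $k<q/r$ with $q=p-1$. Use the chart given by the smooth patch. If all points are feasible, the objective (11) has no w-minimizer. So it suffices to find a function $g$ as in Lemma 4 that has a zero over every $\xi$.

$1^0$. *General values.* Increasing $r$ slightly, we may assume $r>1$. For a large integer $b$, the cube $W$ contains $b^k$ disjoint closed homothetic copies of itself with ratio $b^{-1/r}$. Match them with the $b^k$ cubes of side $1/b$ that tile $[0,1]^k$, and iterate. This gives a Cantor set $A\subset W$ and a surjection $\psi:A\to[0,1]^k$.

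Two points of $A$ first separated at step $j$ are at distance at least $c^{-1}b^{-j/r}$. Their images are at distance at most $cb^{-j}$. Hence $\|\psi(s)-\psi(s')\|\le c\|s-s'\|^r$.

Put $\Gamma=\{(\psi(s)+\nu,s)\mid s\in A,\ \nu\in\mathbb Z^k\}$. Let $\Delta$ be the distance to this closed set in the metric $\|\xi-\xi'\|^{1/r}+\|s-s'\|$. We regularize $\Delta^r$ in the usual way. Take a smooth probability density $\omega$ supported in the ball of radius $1/2$ about $0$ in this metric. For $j\ge0$, let $\phi_j$ be the convolution of the indicator of $\{\Delta\ge2^{-j}\}$ with $2^{j(kr+q)}\omega(2^{jr}\xi,2^js)$. Then $\phi_j=0$ where $2^j\Delta<1/2$, $\phi_j=1$ where $2^j\Delta>3/2$, and
$$\|\nabla_\xi\phi_j\|\le c2^{jr},\qquad|\partial_s^\beta\phi_j|\le c_\beta2^{j|\beta|}.$$
The function $g_0=\frac14\sum_{j\ge0}2^{-jr}\phi_j$ is at most $1/2$ and is comparable to $\min\{1,\Delta\}^r$. At each point at most two of its terms have non-zero derivatives. By Lemma 5 it is of class $r$.

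Put $g=g_0+\zeta(s)$, where $\zeta\ge0$ is smooth, convex and coercive, and vanishes for $\|s\|\le3$. The zero set of $g$ is $\Gamma$, which projects onto $\mathbb R^k$. If $g=1$, then $\zeta(s)>0$ and $\Delta>2$, so $\nabla_sg=\nabla\zeta\ne0$. Thus (a) and (b) hold.

Let $(\xi,s)$ be close to $(\xi^0,s^0)\in\Gamma$, and let $(\xi',s')$ be a nearest point of $\Gamma$. The vector $\xi'-\xi^0-\psi(s')+\psi(s^0)$ is small and has integer coordinates, so it is zero. Therefore
$$\|\xi-\xi^0\|\le\Delta^r+c(\Delta+\|s-s^0\|)^r\le c\,(g(\xi,s)+\|s-s^0\|^r),$$
which is (c).

$2^0$. *Convex values.* Here $k+1\le q$. Take $\Phi$ from Lemma 7 with an exponent $r'\in(1,2]$, and view it as a map into $\mathbb R^q$. Apply a small multiple of $\arctan$ to each coordinate. The resulting map $\gamma:\mathbb R^k\to W$ is $(1/r')$-Hölder, and locally $\|\xi-\xi'\|\le c\|\gamma(\xi)-\gamma(\xi')\|^{r'}$.

Take $g=g[r',\gamma]$. Near a zero $(\xi^0,s^0)$ we have
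$$\|\xi-\xi^0\|\le c\|\gamma(\xi)-s^0\|^{r'}\le c\,(g(\xi,s)+\|s-s^0\|^{r'}).$$
Lemma 4 and the properties of (14) give all the claims. □

**Example 1** *Let $n=m=1$, $C=\mathbb R_+$, $K=\mathbb R^3_+$ and $F(x)=x$. Let $\gamma:\mathbb R\to W\subset\mathbb R^2$ be the standard periodic parametrization of a von Koch snowflake. It is locally bi-Hölder with exponent $1/r$, where $r=\log4/\log3$. Put*
$$G(x)=(-1,-1,0)+\{(s,\tau)\mid g[r,\gamma](x,s)+(\tau-1)^2\le1\}.$$
*Each $G(x)$ is a convex body touching $-K$ at one point. The body moves at bounded speed, while the point of contact traces the snowflake at infinite speed, so the Dini derivative misses it. The problem is to minimize $x$ over $\mathbb R$, yet every point passes the test.*

**Theorem 5 (Exact dimension, convex values)** *Let $n\ge m$, $\operatorname{int}C\ne\emptyset$ and $r\ge1$. Consider the cases:*

*(A) $K\ne\mathbb R^p$ is polyhedral with interior points, and $q=p-1$;*

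*(B) $K$ has a smooth patch, $r\le2$, and $q=p-1$;*

*(C) $K$ is the Lorentz cone, $r>2$, and $q=1$.*

*In each case, the largest Hausdorff dimension of $E$ over all svp (1) with convex-valued $r$-smooth $G$ equals*
$$\min\{n,\ m-1+q/r\}.$$
*It is attained with linear $F$ and compact values of $G$, on a set of points whose Dini pairs are not even w-minimizers.*

**Proof.** Theorems 1–3 give the upper bounds. For the lower bounds use the charts $(p-1,0)$, $(p-1,\kappa)$ and $(1,0)$ respectively. For $i\ge1$ put $r_i=r$ if $r>1$, and $r_i=1+1/i$ if $r=1$. Choose $0<\delta_i<\min\{k,q/r_i\}$ with $\delta_i\to\min\{k,q/r\}$.

Fix $i$, and put $\lambda=N^{-1/\delta_i}$ for an integer $N$. Both $N\lambda^k$ and $N\lambda^{q/r_i}$ tend to $0$ as $N\to\infty$. For large $N$, the cube $I_i=[3i,3i+1]\times[0,1]^{k-1}$ therefore contains $N$ disjoint closed homothetic copies of itself with ratio $\lambda$. We choose their centres with distinct first coordinates. Likewise, $W$ contains $N$ disjoint copies of itself with ratio $\lambda^{1/r_i}$.

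Matching the copies and iterating, we get a self-similar Cantor set $S_i\subset I_i$ of dimension $\delta_i$ and a map $\gamma_i:S_i\to W$ with
$$c_i^{-1}\|\xi-\xi'\|\le\|\gamma_i(\xi)-\gamma_i(\xi')\|^{r_i}\le c_i\|\xi-\xi'\|.$$
Extend each coordinate of $\gamma_i$ by McShane's formula and truncate. This gives a $(1/r_i)$-Hölder map $\gamma_i:\mathbb R^k\to W$.

Let $S=\bigcup_iS_i$, which is closed. Let $(\theta_i)$ be a locally finite smooth partition of unity on $\mathbb R^k$ with $\theta_i=1$ near $I_i$. Define
$$g(\xi,s)=\sum_i\theta_i(\xi)\,g[r_i,\gamma_i](\xi,s)+\min\{1/4,\ d(\xi,S)\}.$$
Conditions (a), (b) and the convexity conditions of Lemma 4 follow from the properties of (14). The coercivity is uniform because $g\ge d(s,W)/32$ when $d(s,W)\ge1$.

The zeros of $g$ are the points $(\xi^0,s^0)$ with $\xi^0\in S_i$ and $s^0=\gamma_i(\xi^0)$. For $(\xi,s)$ near such a point, let $\xi'\in S_i$ be nearest to $\xi$. Then
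$$\|\xi-\xi^0\|\le d(\xi,S)+c\|\gamma_i(\xi')-s^0\|^{r_i}\le c\bigl(d(\xi,S)+\|s-\gamma_i(\xi)\|^{r_i}+\|s-s^0\|^{r_i}\bigr).$$
This gives (c). By Lemma 4 the feasible set is $\mathbb R^{m-1}\times S$, and each of its points gives a Dini pair.

For all but countably many $\xi\in S_i$, infinitely many digits in the address of $\xi$ differ from the digit of the leftmost cube. Replacing a late one of them by that digit gives a nearby point $\xi'\in S_i$ with $\xi'_1<\xi_1$. Then $F(a,\xi')\in F(a,\xi)-\operatorname{int}C$ for every $a$. So the feasible points that give no w-minimizer form a set of dimension at least $m-1+\delta_i$. Let $i\to\infty$. □

**Remark 2** *For the Lorentz cone, convex values and large $n$, the largest dimension of $E$ is discontinuous in $r$. It equals $m-1+(p-1)/2$ at $r=2$ and is less than $m-1+1/2$ for every $r>2$. By Theorem 4, this drop depends on the convexity of the values.*

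**Remark 3** *Two questions are not settled here. The first is sharpness for $n<m$. The second is the exact range of dimensions in which $E=\mathbb R^n$ is possible with convex values of a prescribed smoothness $r>1$.*
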